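# Bounding the loss from smaller decision tables in single-decision influence diagrams: the price of dimension shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Qi and Poole showed that the dimensions of a decision table that come from lonely arcs can be deleted at no cost. This paper determines the worst-case cost of deleting any other set of dimensions. We consider influence diagrams with one decision node, a nonnegative value function and prescribed frames of at least two values. The price of a deletion is the largest factor by which it can reduce the optimal expected value. We give a linear program, built from the graph and the frame sizes, that bounds the price from above. We then construct diagrams that attain the bound up to a factor depending only on the size of the graph. For smooth diagrams the bound is a minimum cut. For non-smooth diagrams it need not be: with frames of sizes 2 and $q$ only, the price can be of order $q^{1/2}, q^{1/3}, q^{1/4}$, and so on. An upper bound for networks with several decisions follows.

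## 1 Introduction

In an influence diagram (Howard and Matheson [6]), the table of a decision node has one dimension for each parent of the node. Deleting a dimension divides the size of the table by the number of values of that parent. Zhang, Qi and Poole [15] called this operation *dimension shrinking*. They proved that it is harmless when the arc from the parent is *lonely*, a condition that can be read from the graph.

The harmless case is now well understood. Zhang [14] studied the completeness of the criterion. Shachter [12] and Nilsson and Lauritzen [10] gave criteria based on d-separation, and van Merwijk *et al* [9] proved the latter complete for random parents in soluble diagrams. Carey *et al* [3] obtained partial results for insoluble diagrams. These criteria say whether a deletion can cause a loss. They do not say how large the loss can be.

This paper asks how far shrinking can be taken once a loss is tolerated. Suppose values are nonnegative. Deleting a parent with $q$ values then divides the optimal expected value by at most $q$, because the parent can be guessed. If its arc is lonely, the factor is 1. Which factors in between can the graph guarantee?

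We answer this question for every diagram with a single decision node, up to a factor that does not depend on the frames. The answer is a number that we call the *accompaniment* of the deleted arcs (Section 3). It is computed by linear programming, and it equals 1 for lonely arcs. No diagram loses more than the accompaniment (Section 4), and some diagram loses nearly that much (Section 5).

Smoothness is only a technical convenience in [15], but here it changes the answer. In a smooth diagram the accompaniment is a minimum cut. In a non-smooth diagram the worst loss can be a fractional power of a frame size (Section 6).

We first fix the terminology.

## 2 Influence diagrams and the price of shrinking

A *skeleton* $\mathcal K$ is an acyclic directed graph whose nodes are random nodes, one decision node $d$, and one childless value node $v$. Let $X$ be the set of nodes other than $v$. Each $x\in X$ has a finite frame $\Omega_x$ with at least two elements, which we regard as part of the skeleton. We write $\pi_x$ for the set of parents of $x$, $\Omega_S$ for $\prod_{x\in S}\Omega_x$, and $|\mathcal K|$ for the number of nodes plus the number of arcs.

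A *diagram over* $\mathcal K$ specifies a conditional probability $P(x|\pi_x)$ for each random node and a value function $f_v:\Omega_{\pi_v}\to[0,\infty)$. Define a function on $\Omega_X$ by
$$F=f_v(\pi_v)\prod_{x\text{ random}}P(x|\pi_x).$$
If the table of $d$ has only the dimensions $S\subseteq\pi_d$, the optimal expected value is
$$\mathrm{val}(S)=\sum_{S}\ \max_{d}\sum_{X-S-\{d\}}F, \tag{1}$$
where sums and maxima range over the values of the indicated variables.

Fix the set $B\subseteq\pi_d$ of dimensions to be deleted, and let $O=\pi_d-B$. The *price* of the deletion is
$$\mathrm{price}(\mathcal K,B)=\sup\frac{\mathrm{val}(\pi_d)}{\mathrm{val}(O)},$$
the supremum being over the diagrams over $\mathcal K$ with $\mathrm{val}(\pi_d)>0$. The denominator is then positive too.

The nodes of $O$ are called *kept*. All other nodes of $X$, including $d$ and the nodes of $B$, are called *free*. Let $G$ be $\mathcal K$ without the arcs into $d$. From now on, children and ancestors refer to $G$, and $pa(x)$ is the set of parents of $x$ in $G$.

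We need three notions from [15]. They use the moral graph of $\mathcal K$, in which two nodes are adjacent if they are joined by an arc of $\mathcal K$ or are both parents of one node of $\mathcal K$.

- The *downstream set* $Y_{II}$ is the component containing $d$ after $\pi_d$ is removed from the moral graph.
- An arc $b\to d$ is *lonely* if $b$ has no neighbor in $Y_{II}-\{d\}$ in the moral graph.
- The skeleton is *smooth* if no arc goes from $Y_{II}$ to $\pi_d$.

## 3 Layouts and accompaniment

We start with an example. The skeleton $\mathcal K_k$ has random roots $z_0,\dots,z_k$, further random nodes $w_1,\dots,w_k$ and $o$, and the parent sets
$$\pi_{w_i}=\{z_{i-1},z_i\},\quad \pi_o=\{w_1,\dots,w_k,z_k\},\quad \pi_d=\{z_0,o\},\quad \pi_v=\{z_k,d\}.$$
The $w_i$ are binary. All other frames have size $q=u^{k+1}$, where $u\ge2$ is an integer. Let $B=\{z_0\}$.

The only child of $z_0$ is binary, so one might expect the price to stay bounded as $q$ grows. It does not. Let $z_0,\dots,z_{k-1}$ be uniform on $u$ values, and let $z_k$ be a uniform pair $(z',z'')$ with $u$ and $u^k$ values respectively. Let $w_i$ test whether $z_{i-1}=z_i$, with $z'$ standing for $z_k$ in the last test. Let $o$ show $z''$ if all tests succeed, and a failure symbol otherwise. The value is 1 if $d=z_k$ and 0 otherwise.

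A decision maker who sees $z_0$ wins whenever all tests succeed, which has probability $u^{-k}$. One who sees only $o$ wins with probability $1/q$ on that event and at most $1/q$ off it. Hence
$$\mathrm{price}(\mathcal K_k,B)\ge u/2. \tag{2}$$

Thus a kept node can make a rare coincidence important, by releasing a hint only when the coincidence occurs. The following definition accounts for this effect.

A *layout* assigns to each node $x$ an interval $I_x=[l_x,r_x]\subseteq[0,1]$, subject to two conditions:

1. $I_d=\{1\}$.
2. The intervals of $v$ and of all its ancestors are single points.

Let $\lambda_x$ be the greatest length of an interval assigned to $x$ or to an ancestor of $x$. For a free node $x$, let $l'_x$ be the largest left endpoint, and $r'_x$ the smallest right endpoint, among $x$ and its children. As an exception, put $r'_x=0$ when $x\in B$. The *weight* of $x\in X$ is
$$y_x=\begin{cases}(l'_x-l_x)+(r_x-r'_x)&\text{if $x$ is free,}\\ r_x-\min(l_x,\,1-\lambda_x)&\text{if $x$ is kept.}\end{cases}\tag{3}$$
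The *accompaniment* of $B$ is
$$\mathrm{acc}(\mathcal K,B)=\min_{\text{layouts}}\ \prod_{x\in X}|\Omega_x|^{y_x}.$$

Informally, information has to travel from $B$ at position 0 to $d$ at position 1. A free node is charged for the distance over which it carries information. A node with a long interval compares distant quantities. A kept node is charged for making a comparison visible, or for the hints with which it can reward comparisons among its ancestors.

Replacing the maxima and minima by inequalities expresses $\log\mathrm{acc}$ as a linear program of size $O(|\mathcal K|)$ with integer constraints. In particular, the minimum is attained by a layout with rational endpoints.

**Theorem 1** *For every skeleton $\mathcal K$ with one decision node, one value node and frames of size at least two, and for every $B\subseteq\pi_d$, the price under nonnegative value functions satisfies*
$$3^{-6|\mathcal K|}\,\mathrm{acc}(\mathcal K,B)\ \le\ \mathrm{price}(\mathcal K,B)\ \le\ \mathrm{acc}(\mathcal K,B).$$

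So if the graph is fixed and $|\Omega_x|=\Theta(q^{\gamma_x})$, the price is $\Theta(q^\gamma)$, where $\gamma$ is the minimum of $\sum_x\gamma_xy_x$ over all layouts.

The next two sections prove the theorem. We first check that it covers lonely arcs.

**Proposition 1** *If all arcs from $B$ to $d$ are lonely, then $\mathrm{acc}(\mathcal K,B)=1$.*

**Proof:** Place at the point 1 the nodes of $Y_{II}$ and the kept nodes that have a parent in $Y_{II}$. Place all other nodes, including those of $B$, at 0.

By loneliness, each child of a node of $Y_{II}$ lies in $Y_{II}\cup O$, and so is at 1. A free node outside $Y_{II}$ has no moral neighbor in $Y_{II}-\{d\}$, so its children are at 0. All weights are therefore zero. □

## 4 Dimension shrinking and accompaniment

This section proves the upper bound. The idea is to compare the full table with a sequence of smaller tables, and to average the resulting inequalities.

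Fix a diagram with $\mathrm{val}(\pi_d)>0$, and let $\rho=\mathrm{val}(\pi_d)/\mathrm{val}(O)$. Fix a minimizing layout with rational endpoints of common denominator $L$. In this section $l_x,r_x,l'_x,r'_x$ and $\lambda_x$ are multiplied by $L$, so that they are integers in $[0,L]$. The weights $y_x$ are not rescaled.

Let $\delta$ be an optimal table with dimensions $\pi_d$. Define a probability distribution on $\Omega_X$ by
$$Q=F\cdot\mathbf 1[d=\delta(\pi_d)]\,/\,\mathrm{val}(\pi_d).$$
All entropies $H(\cdot)$ are taken under $Q$. Under $Q$ the variable $d$ is a function of $O\cup B$, and
$$\log\mathrm{val}(\pi_d)=E_Q\log F+H(X).\tag{4}$$

For any integers $s$ and $t$, define the *window*
$$U[s,t]=O\cup\{x\text{ free}: s\le l'_x\text{ and }r'_x\le t\}.$$
We allow $s>t$. Note that $U[s,t]=U[0,t]$ for $s\le0$. The definitions of $l'$ and $r'$ give the following property.

(∗) If $s\le l_x$ and $r_x\le t$, then $U[s,t]$ contains $pa(x)$. It also contains $x$, unless $x=v$.

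Put
$$W_j=\{x\in X:\lambda_x\le j\},\qquad O_j=O\cap W_j,\qquad h_j(s,t)=H(W_j\cap U[s,t]).$$
Then $h_{-1}=0$ and $W_L=X$. For $j\ge0$, the set $W_j$ is closed under taking ancestors and contains $d$ and $\pi_v$.

**Lemma 1** *For $0\le j<L$,*
$$\log\rho\le H(X)+H(d|O_j)-H_j-\sum_{x:\lambda_x>j}H(x|pa(x)),$$
*where*
$$H_j=\sum_{s=0}^{L-j}h_j(s,s+j)-\sum_{s=1}^{L-j}h_j(s,s+j-1).$$

**Proof:** Call the sets $W_j\cap U[s,s+j]$, for $0\le s\le L-j$, *bags*. Each node of $W_j$ belongs to a nonempty run of consecutive bags. Bags $s-1$ and $s$ intersect in $W_j\cap U[s,s+j-1]$.

Draw the first bag from $Q$. Then draw the new variables of each following bag from $Q$, conditionally on its intersection with the preceding bag. This gives a distribution $Q'$ on $\Omega_{W_j}$ that agrees with $Q$ on every bag and has entropy $H_j$.

Let $F_j$ be $F$ without the conditional probabilities of the nodes outside $W_j$. Those nodes can be summed out in (1). A maximum is at least an average, so
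$$\mathrm{val}(O)\ge\mathrm{val}(O_j)\ge\sum_{W_j}Q(d|O_j)\,F_j.$$
By (∗), the variables of each factor of $F_j$ lie in one bag. The last bag contains $d$ and $O_j$. Jensen's inequality under $Q'$ therefore gives
$$\log\mathrm{val}(O)\ge E_{Q'}\log\big(Q(d|O_j)F_j\big)+H_j=E_Q\log F_j-H(d|O_j)+H_j.$$
Subtract this from (4). For each $x\notin W_j$, use Gibbs' inequality $E_Q\log P(x|pa(x))\le-H(x|pa(x))$. □

**Proof of the upper bound in Theorem 1:** For $0\le j<L$ let
$$P_j=U[0,L-1-j],\qquad S_j=W_j\cap U[L-j,L].$$
The set $P_j$ contains $O\cup B$, so it determines $O_j$ and $d$. The set $S_j$ contains $O_j$ and $d$. By submodularity of entropy,
$$H(d|O_j)\le H(P_j)+H(S_j)-H(P_j\cup S_j)-H(O_j).$$
Substitute this in Lemma 1. The term $H(S_j)$ cancels against the last bag in $H_j$, leaving
$$\log\rho\le H(X|P_j\cup S_j)-H(O_j)-\sum_{x:\lambda_x>j}H(x|pa(x))+\Delta_j,\tag{5}$$
where
$$\Delta_j=h_L(0,L-1-j)-\sum_{s=0}^{L-j-1}h_j(s,s+j)+\sum_{s=1}^{L-j}h_j(s,s+j-1).$$

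We sum (5) over $j$. Grouping the terms of the $\Delta_j$ by their second argument $t$ gives
$$\begin{aligned}\sum_{j=0}^{L-1}\Delta_j&=\sum_{t=0}^{L-1}\Big(h_L(0,t)+\sum_{j=0}^{t}\big[h_j(t-j+1,t)-h_j(t-j,t)\big]\Big)\\&=\sum_{t=0}^{L-1}\sum_{j=0}^{L}\big[h_j(t-j+1,t)-h_{j-1}(t-j+1,t)\big].\end{aligned}\tag{6}$$
In the last line, the terms with $j>t$ add up to $h_L(0,t)-h_t(0,t)$.

Order $X$ by nondecreasing $\lambda_x$, with parents in $G$ before children. If $x\in U[t-\lambda_x+1,t]$, let $\eta(x,t)$ be the entropy of $x$ given the earlier nodes of that window. Otherwise let $\eta(x,t)=0$. By the chain rule, (6) equals $\sum_x\sum_{t=0}^{L-1}\eta(x,t)$.

Let $O_{<x}$ be the set of kept nodes before $x$, and let $\nu_x$ be the number of $j$ with $x\notin P_j\cup S_j$. The chain rule also gives
$$\sum_jH(O_j)=\sum_{x\in O}(L-\lambda_x)H(x|O_{<x}),\qquad \sum_jH(X|P_j\cup S_j)\le\sum_{x\text{ free}}\nu_xH(x|pa(x)).$$
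Hence $L\log\rho\le\sum_{x\in X}T_x$, where
$$T_x=\sum_{t=0}^{L-1}\eta(x,t)-\lambda_xH(x|pa(x))+\begin{cases}\nu_xH(x|pa(x))&\text{if $x$ is free,}\\-(L-\lambda_x)H(x|O_{<x})&\text{if $x$ is kept.}\end{cases}$$
It remains to show that $T_x\le Ly_x\log|\Omega_x|$ for each $x$.

Fix $x$, drop the subscript, and put $\mu=r-\min(l,L-\lambda)$. Then $0\le\mu\le\lambda$. Call $t$ *good* if $r\le t<\min(l+\lambda,L)$. There are exactly $\lambda-\mu$ good values. For each of them, (∗) gives $\eta(x,t)\le H(x|pa(x))$.

Suppose $x$ is kept, so that $\mu=Ly$. Every window contains $O$. So each of the other $L-\lambda+\mu$ values of $t$ has $\eta(x,t)\le H(x|O_{<x})$. Therefore
$$T_x\le\mu H(x|O_{<x})\le Ly\log|\Omega_x|.$$

Suppose $x$ is free. If $x\notin P_j$, then $j\ge L-r$. If $x\notin S_j$, then $j<\max(\lambda,L-l)$. Hence $\nu\le\mu$, and the term $-\lambda H(x|pa(x))$ absorbs both the good values of $t$ and the term $\nu H(x|pa(x))$.

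If $t$ is not good and $x\in U[t-\lambda+1,t]$, then $r'\le t<r$ or $l+\lambda\le t<l'+\lambda$. There are at most $(r-r')+(l'-l)=Ly$ such values, and each contributes at most $\log|\Omega_x|$. This proves the bound. □

## 5 Realizing the loss

We now construct a diagram that loses nearly as much as the accompaniment allows. Linear programming duality turns layouts into flows, and a linear code turns a flow into a diagram.

### 5.1 Flows in which tests are paid for

Let $c_x=\log_3|\Omega_x|$. Form a directed graph on vertices $R'_x,R_x,L_x,L'_x$ with the following arcs. Only the first and third kinds have capacities.

1. $R'_x\to R_x$, of capacity $c_x$, for each $x\in X$.
2. $R_x\to R'_p$, for each node $x$ and each free $p\in pa(x)$.
3. $L_x\to L'_x$, of capacity $c_x$, for each free random node $x$.
4. $L'_p\to L_x$, for each node $x$ and each free random $p\in pa(x)$.
5. A *noise arc* $R_x\to L_x$ and a *test arc* $L_x\to R_x$, for each node $x\ne d$, including $v$.
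6. A *bounce arc* $L_x\to R'_x$, for each $x\in O$.

A *flow* enters at $R'_x$ in an amount $m_x\ge0$ for $x\in B$, and in an amount $a_x\ge0$ for $x\in O$. It leaves only at $R_d$. Let $n_x$, $g_x$ and $e_x$ be its loads on the noise, test and bounce arcs of $x$. Undefined amounts are zero. We write $g(Z)=\sum_{x\in Z}g_x$, and $g$ for the sum over all nodes. The other letters are used in the same way.

The flow is *paid* if there are numbers $\tau_{px}\ge0$ on the arcs of $G$ such that
$$g_x+\sum_{p\in pa(x)}\tau_{px}\le a_x+\sum_{x'\text{ child of }x}\tau_{xx'}\qquad\text{for all }x\in X.\tag{7}$$
Call $Z\subseteq X$ *closed* if it contains all children of its members. Summing (7) over a closed set gives $g(Z)\le a(Z)$.

**Lemma 2** *Some paid flow has $m\ge\log_3\mathrm{acc}(\mathcal K,B)$.*

**Proof:** Maximizing $m$ over paid flows is a feasible and bounded linear program. Its dual has a potential $\phi$ on the vertices with $\phi(R_d)=1$, a multiplier $\Lambda_x\ge0$ for each inequality (7), and a length $\zeta\ge0$ for each arc with a capacity. Put $\Lambda_v=0$. The dual minimizes the sum of capacity times length, subject to these constraints:

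- Along an arc, $\phi$ increases by at most $\zeta$ if the arc has a capacity, by at most $\Lambda_x$ if it is the test arc of $x$, and by at most 0 otherwise.
- $\phi(R'_x)\le0$ for $x\in B$, and $\phi(R'_x)\le1-\Lambda_x$ for $x\in O$.
- $\Lambda_p\le\Lambda_x$ for $p\in pa(x)$.

Take an optimal dual solution and truncate $\phi$ and $\Lambda$ to $[0,1]$. The constraints still hold. Set $I_d=\{1\}$, and $I_x=[\phi(L_x),\phi(R_x)]$ for $x\neq d$. The noise arcs show that these are intervals. The test arcs and the monotonicity of $\Lambda$ give $\lambda_x\le\Lambda_x$. In particular $\lambda_v=0$, so we have a layout.

Let $x$ be free. The arcs of kind 2 and the constraint on $B$ give $r'_x\ge\min(r_x,\phi(R'_x))$. So $r_x-r'_x$ is at most the length of $R'_x\to R_x$. Similarly, the arcs of kind 4 show that $l'_x-l_x$ is at most the length of $L_x\to L'_x$. For $x=d$ this last difference is zero.

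Let $x$ be kept. Then $\phi(R'_x)\le\min(l_x,1-\lambda_x)$, so $y_x$ is at most the length of $R'_x\to R_x$.

Thus $\sum_xc_xy_x$ is at most the dual optimum, which equals the maximum of $m$. □

Decompose this flow into cycles and at most $5|\mathcal K|$ paths of positive value. Suppose $p_B$ of the paths enter at nodes of $B$ and $p_O$ at nodes of $O$. Discard the cycles, and replace each path value $\theta$ by $\lceil\theta\rceil-1$.

From now on the letters refer to the resulting integer flow. Its load on every arc with a capacity is strictly below that capacity. Moreover,
$$m\ge\log_3\mathrm{acc}(\mathcal K,B)-p_B,\qquad g(Z)\le a(Z)+p_O\quad\text{for all closed }Z.\tag{8}$$

### 5.2 Constructing the diagram

All vectors in this subsection are over the field $\mathbb F_3$. Each node $x\ne d$ has a *noise* vector $N_x$ of length $n_x$. Each node of $X$ has a vector called its *payload*. The payload of $d$ is a vector $\alpha$ of length $m+a$.

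The *input* of a node $x\neq d$ consists of $N_x$ and the payloads of its free parents. A *code* specifies the following linear functions:

- for each free random node, a payload computed from its input, whose length is the larger of the loads on its two arcs with capacities;
- for each kept node $x$, a payload $(E_x,A_x)$ computed from its input, with parts of lengths $e_x$ and $a_x$;
- for each node $x\ne d$, a *test* $C_x$ of length $g_x$, computed from its input;
- for each $x\in B$, a *message* $M_x$ of length $m_x$, computed from its payload.

Letters without subscripts denote concatenations over all nodes. A code determines the linear map
$$\Phi:(N,\alpha)\mapsto(M,A,E,C),$$
and, on setting $\alpha=0$, the linear map $\Psi:N\mapsto(E,C)$. Conservation of flow on the vertices $L_x,L'_x$ gives $n=e+g$. So both maps have square matrices.

**Lemma 3** *For some code, both $\Phi$ and $\Psi$ are invertible.*

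**Proof:** Regard the two determinants as polynomials in the coefficients of the code.

The flow on arcs of kinds 1 and 2 is acyclic, and splits into unit paths. Read backwards, these paths match the coordinates of $(N,\alpha)$ with those of $(M,A,E,C)$. Give each path its own payload coordinate at every node whose arc of kind 1 it uses. The code that copies along these paths, with all other coefficients zero, makes $\Phi$ a permutation matrix.

In the same way, the flow on arcs of kinds 3 and 4 matches the coordinates of $N$ with those of $(E,C)$. It gives a code for which $\Psi$ is a permutation matrix. In both matchings, paths without arcs are allowed. So neither determinant is the zero polynomial.

A single coefficient multiplies one scalar and adds the product to another. Since the computation is acyclic, it enters either matrix linearly, through a matrix of rank at most one. Each determinant therefore has degree at most one in each coefficient. Their product is a nonzero polynomial of degree at most two in each variable, so it is nonzero at some point over $\mathbb F_3$. □

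Procedure BUILD-DIAGRAM

- Input: $\mathcal K$, $B$, and a code as in Lemma 3.
- Output: a diagram over $\mathcal K$.

1. Let each action of $d$ name a vector $\alpha$, so that every vector is named.
2. In the frame of each random node, choose one value for each possible payload and one failure value $\bot$. Other values get probability zero and are read by children as $\bot$.
3. Define $P(x|\pi_x)$ as follows. Draw $N_x$ uniformly. If a parent is $\bot$ or $C_x\ne0$, output $\bot$. Otherwise output the payload.
4. Say that $v$ *passes* if none of its parents is $\bot$ and $C_v=0$. Let $f_v(\pi_v)$ be the probability that $v$ passes when $N_v$ is uniform.

The frames are large enough for steps 1 and 2, because the loads are strictly below the capacities.

**Proof of the lower bound in Theorem 1:** We estimate both optimal values in this diagram.

Suppose $d$ sees all its parents. When none is $\bot$, let it compute $M,A,E$ and play the $\alpha$-part of $\Phi^{-1}(M,A,E,0)$. Consider any pair $(N,\alpha)$ with $C=0$. The parents of $d$ are not descendants of $d$, so their values depend only on $N$. With noise $N$, none of them is $\bot$, the table selects $\alpha$, and $v$ passes.

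In particular, distinct such pairs have distinct $N$. There are $3^{n+m+a-g}$ such pairs and $3^n$ equally likely noise vectors. Hence
$$\mathrm{val}(\pi_d)\ge3^{m+a-g}.\tag{9}$$

Now suppose $d$ sees only $O$. Group the cells of its table by the set $S$ of kept nodes that are not $\bot$. Let $W$ consist of $S$, $v$ and all their ancestors. Failures propagate to descendants, so the group contributes nothing to (1) unless $W\cap O=S$. In that case at most $3^{e(W)+a(W)}$ of its cells contribute.

Fix such a cell and any action. For the cell to occur and $v$ to pass, all tests in $W$ must be zero and all $E_x$ with $x\in S$ must take prescribed values. Since $\Psi$ is invertible, $(E,C)$ is uniform for every fixed $\alpha$. So this event has probability at most $3^{-e(W)-g(W)}$.

The group therefore contributes at most $3^{a(W)-g(W)}$. The set $X-W$ is closed, so (8) gives $a(W)-g(W)\le a-g+p_O$. Summing over $S$,
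$$\mathrm{val}(O)\le2^{|O|}\,3^{a-g+p_O}.\tag{10}$$

By (8), (9) and (10),
$$\frac{\mathrm{val}(\pi_d)}{\mathrm{val}(O)}\ge2^{-|O|}\,3^{-p_B-p_O}\,\mathrm{acc}(\mathcal K,B)\ge3^{-6|\mathcal K|}\,\mathrm{acc}(\mathcal K,B).\qquad\square$$

## 6 Smooth skeletons, non-smooth skeletons and decision networks

For smooth skeletons the linear program has a simple solution. Call a node of $Y_{II}-\{d\}$ *active* if it is $v$ or an ancestor of $v$. The *group* of an active node $x$ is the set of free nodes in $\{x\}\cup pa(x)$. A *chain* is a sequence of free nodes in which consecutive nodes share a group. A *cut* is a set of free nodes that meets every chain from $B$ to $d$, endpoints included.

**Corollary 1** *If $\mathcal K$ is smooth, then $\mathrm{acc}(\mathcal K,B)$ is the minimum of $|\Omega_S|$ over all cuts $S$.*

**Proof:** Take any layout. A member $x$ of a group is an ancestor of $v$. So its interval is a point, and $y_x$ is the length of $J_x=[r'_x,l'_x]$. The intervals $J_x$ of the members of a group all contain the point of its active node. Also $0\in J_x$ for $x\in B$, and $1\in J_d$.

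Hence, for each $\theta\in(0,1)$, the group members with $\theta\in J_x$ form a cut $S_\theta$. The average of $\log|\Omega_{S_\theta}|$ over $\theta$ is at most $\sum_xy_x\log|\Omega_x|$. So some cut has $|\Omega_S|\le\mathrm{acc}(\mathcal K,B)$.

Conversely, take a cut $S$. Let $Z$ be the set of nodes reachable from $B-S$ by chains that avoid $S$. Then $d\notin Z$. Place $d$ at 1 and all nodes outside $Y_{II}$ at 0. Place an active node at 0 if its group meets $Z$, and at 1 otherwise. Give the remaining nodes the interval $[0,1]$.

By smoothness, the descendants of a node with interval $[0,1]$ also have that interval. So this is a layout, and both these nodes and the kept nodes have weight zero. Children with interval $[0,1]$ add nothing to a parent's weight. Every other free node outside $S$ is at the same point as its remaining children, and $B$ is at 0. Thus only nodes of $S$ have positive weight, and their weights are at most 1. □

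Without smoothness, the example of Section 3 rules out any such formula.

**Corollary 2** *For every $k\ge1$ and every $q=u^{k+1}$ with integer $u\geq 2$,*
$$\tfrac12\,q^{1/(k+1)}\le\mathrm{price}(\mathcal K_k,\{z_0\})\le2^{k/2}\,q^{1/(k+1)}.$$

**Proof:** The lower bound is (2). For the upper bound, put $\epsilon=1/(k+1)$. Place $z_i$ at $i\epsilon$, give $w_i$ the interval $[(i-1)\epsilon,i\epsilon]$, and place $o$ and $v$ at $k\epsilon$.

Then $\lambda_o=\epsilon$, so $y_o=0$. Also $y_{z_i}=0$ and $y_d=\epsilon$. The weights $y_{w_i}=(k-i+1)\epsilon$ add up to $k/2$. Apply Theorem 1. □

Every set $S$ of nodes of $\mathcal K_k$ has $|\Omega_S|\le2^k$ or $|\Omega_S|\ge q$. So, however cuts are defined, the number of configurations of a cut cannot give the order of the price as $q$ grows. This already happens in $\mathcal K_1$, which has six nodes.

Finally, consider a decision network skeleton in the sense of [15], with any number of decision nodes and value nodes. The values are added. Fix a decision node $d$ and a set $B\subseteq\pi_d$. For each value node $v$, let $\mathcal K^v$ be obtained by deleting the other value nodes and regarding the other decision nodes as random.

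**Corollary 3** *If all value functions are nonnegative, pruning the arcs from $B$ to $d$ divides the optimal expected value by at most $\sum_v\mathrm{acc}(\mathcal K^v,B)$. If $d$ is the only decision node, this bound is attained up to a factor that depends only on the size of the skeleton.*

**Proof:** Take an optimal policy, and treat its tables for the other decisions as conditional probabilities. This gives a diagram over each $\mathcal K^v$, with optimal values $\mathrm{val}_v$. The optimal expected value of the network is at most
$$\sum_v\mathrm{val}_v(\pi_d)\le\sum_v\mathrm{acc}(\mathcal K^v,B)\,\mathrm{val}_v(O).$$
By nonnegativity, each $\mathrm{val}_v(O)$ is at most the optimal expected value after pruning.

For the second claim, apply Theorem 1 to the value node with the largest accompaniment, and set the other value functions to zero. □

## 7 Conclusions

For a single decision and nonnegative values, we have determined how much can be lost by deleting any set of dimensions from a decision table, up to a factor independent of the frames. Lonely arcs have accompaniment 1, smooth skeletons give minimum cuts, and non-smooth skeletons can give fractional powers.

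Two gaps remain. The factor between our bounds is exponential in the size of the graph, so the lower bound is informative only for large frames. For several decisions we have proved only an upper bound.

Poh and Horvitz [11] used the graph to order variables by their value of information. When no observation is kept, the ratio studied here is essentially the multiplicative leakage of Alvim *et al* [1], who bound it by a capacity of the observation channel. Espinoza and Smith [4] bound that capacity for channels in cascade. Berker *et al* [2] characterize the value of information in extensive-form decision problems and study its complexity. We know of no earlier result that gives the order of the worst-case ratio for an arbitrary graph with kept observations and prescribed frames.

Several of our tools come from other work. The upward and downward copies of the graph in Section 5.1 follow Bayes-Ball [12] and the flow network for trek separation of Sullivant *et al* [13]. Lemma 3 uses the algebraic method of network coding (Koetter and Médard [7], Ho *et al* [5]). Gluing marginals to compare two weighted counts, as in Lemma 1, was used by Kopparty and Rossman [8]. The contributions of this paper are the layouts, the payment constraint (7) that is dual to them, and the proof that they determine the price.

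## References

[1] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi and G. Smith (2012), Measuring information leakage using generalized gain functions, *IEEE Computer Security Foundations Symposium*.

[2] R. E. Berker, I. Anagnostides, E. Tewolde, B. H. Zhang, T. Sandholm and V. Conitzer (2026), What you earn from what you learn: characterization and complexity of the value of information, arXiv:2610.19488.

[3] R. Carey, S. Lee and R. J. Evans (2024), Toward a complete criterion for value of information in insoluble decision problems, arXiv:2407.09883.

[4] B. Espinoza and G. Smith (2011), Min-entropy leakage of channels in cascade, *Formal Aspects of Security and Trust*.

[5] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong (2006), A random linear network coding approach to multicast, *IEEE Transactions on Information Theory*, 52.

[6] R. A. Howard and J. E. Matheson (1984), Influence diagrams, in *The Principles and Applications of Decision Analysis*, Vol. II, Strategic Decisions Group.

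[7] R. Koetter and M. Médard (2003), An algebraic approach to network coding, *IEEE/ACM Transactions on Networking*, 11.

[8] S. Kopparty and B. Rossman (2011), The homomorphism domination exponent, *European Journal of Combinatorics*, 32.

[9] C. van Merwijk, R. Carey and T. Everitt (2022), A complete criterion for value of information in soluble influence diagrams, *AAAI*; arXiv:2202.11629.

[10] D. Nilsson and S. L. Lauritzen (2000), Evaluating influence diagrams using LIMIDs, *Uncertainty in Artificial Intelligence*; arXiv:1301.3881.

[11] K. L. Poh and E. Horvitz (1996), A graph-theoretic analysis of information value, *Uncertainty in Artificial Intelligence*; arXiv:1302.3596.

[12] R. D. Shachter (1998), Bayes-Ball: the rational pastime, *Uncertainty in Artificial Intelligence*; arXiv:1301.7412.

[13] S. Sullivant, K. Talaska and J. Draisma (2010), Trek separation for Gaussian graphical models, *Annals of Statistics*, 38.

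[14] N. L. Zhang (1993), *A computational theory of decision networks*, Ph.D. thesis, University of British Columbia; Technical Report 94-8.

[15] N. L. Zhang, R. Qi and D. Poole (1994), Minimizing decision table sizes in influence diagrams: dimension shrinking, in *Selecting Models from Data: Artificial Intelligence and Statistics IV*, Springer.
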